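\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sech}{sech}
\newcommand{\rt}{{\triangleright}}
\newcommand{\lt}{{\triangleleft}}

\begin{document}

\title{Generic divergence of the high-temperature series for a quantum subsystem's entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a system in a thermal state, expanding a subsystem's entropy about the maximally mixed state gives a power series in the inverse temperature $\beta$. We study the resulting series for the mutual information per unit area across a plane, for translation-invariant nearest-neighbour spin systems in any dimension. We prove that the von Neumann series has zero radius of convergence for almost every interaction, and also for almost every choice of couplings in the mixed-field Ising chain. The same holds for every positive non-integer R\'enyi index, although the series converges at high temperature for the indices $2,3,\ldots$. It follows that, for almost every chain, the cluster expansion of the conditional mutual information fails to converge absolutely at any finite temperature, as conjectured by Kato and Kuwahara. The von Neumann series is nevertheless reliable for every interaction at high temperature: a suitable truncation has error at most $e^{-c/\beta}$ per unit area, and in one dimension the series is Borel summable to the true value.
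\end{abstract}

\section{Introduction}

Lubkin \cite{Lubkin} proposed estimating the von Neumann entropy of an $m$-dimensional subsystem $A$ from its expansion about the maximally mixed state,
\begin{equation}
S(\rho_A)=\ln m+\sum_{j=1}^{\infty}\frac{(-m)^j}{j(j+1)}\Tr[(\rho_A-\mathbf 1/m)^{j+1}].\label{eq:Lubkin}
\end{equation}
Dyer \cite{Dyer} showed that the term-by-term mean of (\ref{eq:Lubkin}) over random pure states diverges when $m>2$, even though its first truncation is a good approximation to Page's exact formula \cite{Page}. This paper asks, for a many-body system in a thermal state, whether the expansion converges and why its truncations can be trusted.

We place a $q$-dimensional spin at each site of $\{-L+1,\ldots,L\}\times(\mathbb Z/L\mathbb Z)^{d-1}$. An \emph{interaction} $\Phi=(u,v_1,\ldots,v_d)$ consists of a Hermitian one-site operator $u$ and Hermitian two-site operators $v_j$. The Hamiltonian $H$ is the sum of $u$ over all sites and of $v_j$ over all bonds in direction $j$. Let $\rho=e^{-\beta H}/\Tr e^{-\beta H}$, let $A$ be the half with $x_1\ge1$, and let $B$ be the other half. The part of the subsystems' entropy which is due to the cut is measured by the mutual information per unit area,
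\[
I_L(\beta)=L^{1-d}\,[S_r(\rho_A)+S_r(\rho_B)-S_r(\rho)].
\]
Here $S_r(\rho)=(1-r)^{-1}\ln\Tr\rho^r$ for $r>0$, and $S_1=S$. As $\rho_A-\mathbf 1/m=O(\beta)$, the Taylor coefficients of $I_L$ for $r=1$ are found by collecting powers of $\beta$ in (\ref{eq:Lubkin}). Each coefficient is independent of $L$ once $L$ is large, so we obtain the high-temperature series
\begin{equation}
\sum_{k=1}^{\infty}c_k(\Phi)\beta^k.\label{eq:series}
\end{equation}

Series of this kind were computed by Singh, Hastings, Kallin and Melko \cite{Singh,Kallin}, who noted that the limit $r\to1$ can be taken in each coefficient. Kuwahara, Kato and Brand\~ao \cite{KKB} later claimed that the corresponding cluster expansions of $\ln\rho_A$ and of the conditional mutual information converge above a fixed temperature, but their proof has a flaw (see \cite{BCP,KK}). Convergence is known when the interaction terms and their partial traces commute \cite{BCP}, and decay of the conditional mutual information has since been obtained by other methods \cite{KYL}. Kato and Kuwahara gave evidence, based on a comparison with the Baker--Campbell--Hausdorff series and on numerical work, that the expansion itself fails. They conjectured that it is not absolutely convergent at any fixed temperature \cite[Conjecture 3]{KK}.

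We show that divergence is the rule. For every $d\ge1$ and $q\ge2$, the series (\ref{eq:series}) has a positive radius of convergence for almost every $\Phi$ if $r\in\{2,3,\ldots\}$, and for almost no $\Phi$ otherwise (Theorem \ref{thm:main}). This remains true within the three-parameter family of mixed-field Ising chains, and it implies the conjecture of Kato and Kuwahara (Corollary \ref{cor:CMI}). When $q\ge8$ we also find the order of growth in the divergent cases: for almost every $\Phi$, $|c_k|=k^{k(1+o(1))}$ along a subsequence, and faster growth is impossible (Theorem \ref{thm:rate}).

As in Lubkin's problem, the divergence does not spoil the approximation. For $r=1$ and every $\Phi$, the error after $k$ terms is at most $(Ck\beta)^k$ for $\beta\le c/k$, uniformly in large $L$ (Theorem \ref{thm:trunc}, in Appendix 2). If also $d=1$, the Borel sum of (\ref{eq:series}) is exactly $\lim_L I_L(\beta)$ for all sufficiently small $\beta$ (Theorem \ref{thm:Borel}, in Appendix 3).

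The proof of divergence is indirect. Since $c_k$ is a polynomial in $\Phi$, convergence on a set of positive measure would force convergence for all small complex couplings. This principle goes back to Lelong \cite{Lelong}, and we use it in the way that P\'erez-Marco did for Birkhoff normal forms \cite{PM}. We then rule out such convergence by finding poles in certain coefficients, which approach the origin as the order increases.

\section{Preliminaries}

Throughout, $C$ and $c$ denote positive constants which depend only on $d$, $q$ and $r$, unless they come from a hypothesis, and which may change from line to line. We write $\|\Phi\|$ for the largest norm of $u,v_1,\ldots,v_d$. We split the Hamiltonian as $H=H_A+H_B+V$, where $V$ is the sum of the bonds crossing the cut. We put $G=-\beta H$, $G_A=-\beta H_A$, $G_B=-\beta H_B$ and
\[
M=\frac{\Tr_Be^{G}}{\Tr e^{G_B}},\qquad W=\ln M-G_A.
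\]
For fixed $L$, both $I_L$ and $W$ are holomorphic functions of $G$ near $G=0$, so their Taylor coefficients make sense for non-Hermitian interactions too. A set of terms of $H$ is \emph{connected} if it cannot be split into two non-empty sets acting on disjoint collections of sites.

\begin{lem}\label{lem:linked}
Multiply each term of $H$ by a separate variable. Every monomial in the Taylor series of $L^{d-1}I_L$ or $W$ involves a connected set $\gamma$ of terms which contains a bond of $V$, and has the same coefficient as in the system consisting of $\gamma$ alone.

If the variables are then set to one and $\|\Phi\|\le1$, the contribution of $\gamma$ to the coefficient of $\beta^k$ has norm at most $(Ck)^k$. The coefficient of $\beta^k$ in $I_L$ is at most $(Ck)^k$ in modulus, and for $L>k+2$ it equals a homogeneous polynomial $c_k(\Phi)$ of degree $k$ which does not depend on $L$.
\end{lem}

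\begin{proof}
The variables absent from a monomial may be set to zero. If the remaining terms split into two sets acting on disjoint sites, then $e^G$, its partial traces and $M$ all factorise. In that case $I_L$ and $W$ are additive, so no monomial involves both sets. If no bond of $V$ remains, $I_L$ and $W$ vanish.

Now keep at most $k$ terms and let $|\beta|\le\delta/k$, so that $\|G\|\le\delta$. Normalised partial traces are contractions, so for small $\delta=\delta(r)$ both $L^{d-1}I_L$ and $W$ are holomorphic and bounded by one. Their $k$th coefficients are therefore at most $(k/\delta)^k$. Isolating the contribution of $\gamma$ by inclusion--exclusion costs a factor $2^k$. Finally, at most $C^k$ connected sets of at most $k$ terms meet a given site. For $L>k+2$, none which contains a bond of $V$ can reach the ends of the system or wind around it.
\end{proof}

The last argument counts only bonds. A coefficient of fixed order in the two-site couplings is therefore independent of $L$, for large $L$, to all orders in the one-site couplings.

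For a polynomial $P$ on $\mathbb R^D$, let $\|P\|$ be its maximum modulus on the unit polydisc in $\mathbb C^D$.

\begin{lem}\label{lem:generic}
Let $P_k$ be real homogeneous polynomials of degree $k$ on $\mathbb R^D$, and let $t_k>0$. If $\|P_k\|^{1/k}/t_k$ is unbounded, then the set of $x$ for which $|P_k(x)|^{1/k}/t_k$ is bounded is meagre and has measure zero.
\end{lem}

\begin{proof}
The set is the union over integers $m$ of the closed sets
\[
E_m=\{x\in Q_m:|P_k(x)|\le(mt_k)^k\text{ for all }k\},\qquad Q_m=[-m,m]^D.
\]
Suppose that $E_m$ has positive measure. The Remez inequality of Brudnyi and Ganzburg \cite{BG} gives
\[
\sup_{Q_m}|P_k|\le(4D|Q_m|/|E_m|)^k\sup_{E_m}|P_k|.
\]
By polarisation, $\|P_k\|\le(2e)^k\sup_{Q_m}|P_k|$, and so $\|P_k\|^{1/k}/t_k$ is bounded. Hence every $E_m$ is null and, being closed, nowhere dense.
\end{proof}

We will apply this with $P_k=c_k$. If $v_2=\cdots=v_d=0$, the system consists of independent chains crossing the cut, so all the calculations in the next two sections can be done with $d=1$. They use the following notation.

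Let $f(x)=x^r$ if $r\ne1$ and $f(x)=x\ln x$ if $r=1$, and put $T=\Tr f(M)$. Then
\begin{equation}
S_r(\rho_A)=\frac{\ln T-r\ln\Tr M}{1-r}\quad(r\ne1),\qquad S_1(\rho_A)=\ln\Tr M-\frac{T}{\Tr M}.\label{eq:ST}
\end{equation}
We set $\gamma_r=1/(1-r)$ for $r\neq1$, and $\gamma_1=-1$. Both $f(e^x)$ and $F(x)=f'(e^x)$ extend to entire functions, with $F(x)=re^{(r-1)x}$ or $F(x)=1+x$. The index $r$ matters only through the fact that
\begin{equation}
F(2\pi i)\ne F(0)\quad\text{if and only if}\quad r\notin\{2,3,\ldots\}.\label{eq:index}
\end{equation}
For small matrices $K$ and $\Delta$, Cauchy's formula gives
\begin{multline}
\Tr f(e^K+\Delta)=\Tr f(e^K)+\Tr[F(K)\Delta]\\
+\frac1{4\pi i}\oint f'(\zeta)\Tr\big[(\Delta(\zeta-e^K)^{-1})^2\big]d\zeta+O(\Delta^3),\label{eq:Taylor}
\end{multline}
in which the first two terms are entire in $K$.

Square brackets after a function, as in $\phi[x_0,\ldots,x_n]$, denote divided differences. If a bidiagonal matrix has diagonal $x_0,\ldots,x_n$, then the corner entry of $\phi$ applied to it is $\phi[x_0,\ldots,x_n]$ times the product of its off-diagonal entries.

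Finally, $\nu=|1\rangle\langle1|$ is the projector onto one level of a spin, $z(h)=\Tr e^{h\nu}=q-1+e^h$, and $h_0=\min(1,1/r)$. For $|h|\le h_0$, both $z(h)$ and $z(rh)$ have real part greater than $q-1$.

\section{Example case: an eight-level chain}

We begin with a non-Hermitian chain for which the singular terms have a closed form. Let $q\ge8$, and name eight of the levels $0,1,\rt,\lt,a,b,c,w$. Take
\begin{align*}
-\beta u&=h\nu+\mu|\lt\rangle\langle\rt|,\\
-\beta v_1&=\lambda\big(|1\rt\rangle\langle\rt0|+|\lt0\rangle\langle1\lt|\big)+\epsilon\,|w\rangle\langle w|\otimes O,\\
O&=|a\rangle\langle\lt|+|b\rangle\langle a|+|c\rangle\langle b|+|\rt\rangle\langle c|.
\end{align*}
We call a site in one of the states $\rt,\lt,a,b,c$ a \emph{head}. A head $\rt$ moves right, turning zeros into ones, until $\mu$ reverses it. A head $\lt$ moves left and undoes this. Next to a wall $w$, four applications of $O$ turn $\lt$ back into $\rt$.

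Let $g_n(h)$ be the coefficient of $\lambda^{2n}\mu\epsilon^4$ in $I_L$ for large $L$. Call a sequence of functions of $h$ \emph{tame} if they are holomorphic on $|h|\le h_0$ and the $n$th is bounded there by $C^n$.

\begin{lem}\label{lem:closed}
For small $h$,
\[
g_n(h)=t_n(h)+s_n(h)\,\Psi[0,0,h,h,\ldots,nh,nh],
\]
where $t_n$ and $1/s_n$ are tame, and
\[
\Psi(x)=e_2(x)^2\,\frac{F(x)-F(0)}{e^x-1}+\tfrac12f''(1)e_2(x),\qquad e_2(x)=\frac{e^x-1-x}{x^2}.
\]
\end{lem}

\begin{proof}
Give $\lambda$, $\mu$ and $\epsilon$ separate values at each position. The Taylor coefficients of $T$ are linear combinations of those of the traces $\Tr M^j$. These are sums over sequences of moves which restore $B$ within each factor $M$ and restore $A$ at the end. Heads are conserved and cannot pass each other, so each head must return to its original position and state.

Without $\mu$, no move can occur in such a sequence. With one factor of $\mu$, exactly one head moves, and it goes once around the following cycle. It leaves a site $i$ as $\rt$, makes $n$ steps to the right, reverses, makes $n$ steps back, and is acted on four times by $O$, with a wall at $i-1$. The same is true of the other traces which enter $I_L$. By Lemma \ref{lem:linked}, we need only those positions of the cycle which involve the bond $(0,1)$. For each of them we may discard all sites other than $i-1,\ldots,i+n$, and all couplings not used by the cycle.

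Any contribution from the first two terms of (\ref{eq:Taylor}) will be tame. Indeed, it is formed from traces of entire functions of exponential type, evaluated on matrices of norm $O(n)$ and dimension at most $q^{n+2}$. At first order in $\mu$ the only denominators are powers of $z(h)$ and $z(rh)$. The same applies to $\Tr M$ and $S_r(\rho)$.

In $n$ of the positions the head crosses the cut, and the coupling $\lambda_0$ on the cut appears squared. A single crossing changes the number of heads in $B$, so $M=e^{G_A}+O(\lambda_0^2)$. Only the first two terms of (\ref{eq:Taylor}) contribute, with $K=G_A$. The same holds with $A$ and $B$ exchanged, so these contributions are tame.

In the remaining position the wall is at site $0$. The marginal on that site is diagonal, so $S_r(\rho_B)$ contributes a tame function. With $O$ acting on site $1$ and $p=1/z(h)$,
\[
M=(1-p)e^{G_A}+pe^{G_A+\epsilon O}=e^{G_A+p\epsilon O}+p(1-p)\epsilon^2\Delta_2+O(\epsilon^3),
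\]
where $\Delta_2$ is the coefficient of $\epsilon^2$ in $e^{G_A+\epsilon O}$. We use (\ref{eq:Taylor}) with $K=G_A+p\epsilon O$. It remains to evaluate the third term, with $\Delta_2$ in place of $\Delta$ and at $\epsilon=0$, on the $2n+5$ configurations of the cycle.

The operator $G_A$ annihilates the three configurations with head $a$, $b$ or $c$. On the others it is a bidiagonal matrix $\Gamma$ with diagonal $0,h,\ldots,nh,nh,\ldots,h,0$, leading from the first configuration $|\rt\rangle$ to the last, $|\lt\rangle$. By Duhamel's formula, the non-zero parts of $\Delta_2$ are
\begin{gather*}
\Delta_2|b\rangle=e_2(\Gamma)|\rt\rangle,\qquad\langle b|\Delta_2=\langle\lt|e_2(\Gamma),\\
\langle c|\Delta_2|a\rangle=\tfrac12,\qquad\langle a|\Delta_2|c\rangle=\langle\lt|e_2(\Gamma)|\rt\rangle.
\end{gather*}
The first pair gives the first term of $\Psi$, and the second pair gives the second term. The contour integral is therefore
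\[
\langle\lt|\Psi(\Gamma)|\rt\rangle=\lambda^{2n}\mu\,\Psi[0,0,h,h,\ldots,nh,nh].
\]
By (\ref{eq:ST}), the lemma follows with $s_n=\gamma_rp^2(1-p)^2z(rh)^{-n-1}$.
\end{proof}

\begin{thm}\label{thm:rate}
Let $d\ge1$ and $q\ge8$, and let $r>0$ with $r\notin\{2,3,\ldots\}$. For almost every interaction $\Phi$,
\[
\limsup_{k\to\infty}\frac{\ln|c_k(\Phi)|}{k\ln k}=1.
\]
\end{thm}

\begin{proof}
The upper bound holds for every $\Phi$ by Lemma \ref{lem:linked}. By Lemma \ref{lem:generic}, it is enough to rule out a bound $\|c_k\|\le(Ck^\sigma)^k$ with $0<\sigma<1$. Such a bound would apply, with a different $C$, to every Taylor coefficient of total degree $k$ in $h,\lambda,\mu,\epsilon$. By Lemma \ref{lem:closed}, the coefficient of $h^{j-2n-1}$ in $\Psi[0,0,\ldots,nh,nh]$ would then be at most $C^jj^{\sigma j}$ for all $j>2n$.

That coefficient equals the $j$th Taylor coefficient $\Psi_j$ of $\Psi$, multiplied by the complete homogeneous symmetric polynomial of degree $j-2n-1$ in $0,0,1,1,\ldots,n,n$. The second factor is at least $n^{j-2n-1}$. By (\ref{eq:index}), $\Psi$ has a pole at $2\pi i$, so $|\Psi_j|\ge7^{-j}$ for infinitely many $j$. For these $j$, the choice $n=\lfloor j/\ln j\rfloor$ gives a coefficient of modulus at least $j^{j(1-o(1))}$, which is a contradiction.
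\end{proof}

The poles above arise because two eigenvalues $e^{0}$ and $e^{nh}$ of $M$ coincide at $h=2\pi i/n$ while their logarithms do not. We now find the same resonance in a standard model.

\section{The general case}

Let $q\ge2$, $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. We consider the interactions
\begin{equation}
-\beta u=h\nu+\lambda(\sigma^++\sigma^-),\qquad-\beta v_1=J\,\nu\otimes\nu,\qquad v_2=\cdots=v_d=0.\label{eq:Ising}
\end{equation}
For $q=2$ and $d=1$, these are the Ising chains in transverse and longitudinal fields. They differ from the usual form in Pauli matrices by a linear change of parameters, a constant, and fields on the two end sites, which do not affect $c_k$.

Let $N=\sum_{i\in A}\nu_i$, and say that an operator has \emph{charge} $j$ if it changes $N$ by $j$. We expand in $\lambda$ and $J$, keeping the dependence on $h$ exact. The coefficients of $M$ are holomorphic for $|h|<h_0$, and $M=e^{hN}$ when $\lambda=J=0$. Write $\ln M=\sum_l\lambda^lK_l$, where each $K_l$ is a power series in $J$, and put $\eta(x)=(e^x-1)/x$.

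The coefficients of $\ln M$ are found recursively by inverting the derivative of the exponential at $hN$. On matrix elements of charge $j$, this derivative is multiplication by $\eta(jh)$ and a power of $e^h$. The coefficient of $\lambda^l$ in $M$ contains only charges $|j|\le l$, so by induction the same is true of $K_l$. It follows that all the coefficients are meromorphic for $|h|<h_0$. Moreover, those of $K_0,\ldots,K_{n-1}$ are holomorphic in the disc
\[
D_n=\{h:|h|<2\pi/(n-1)\},
\]
where we take $n$ large enough that $2\pi/(n-1)<h_0$.

The next lemma finds the part of $K_n$ with the greatest possible charge. It uses strings of spin flips, as in the theory of operator growth \cite{Parker,Cao}. Put $P_j=\sigma_1^+\cdots\sigma_j^+$ and $p=e^h/z(h)$.

\begin{lem}\label{lem:top}
For $L>n\ge2$, the part of $K_n$ of charge $n$ is $J^{n+1}\kappa_n(h)P_n+O(J^{n+2})$, where
\[
\kappa_n(h)=\tfrac12(-1)^{n-1}p(1-p)\,\chi[h,h,2h,2h,\ldots,(n-1)h,(n-1)h,nh]
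\]
and $\chi(x)=2x^{-2}-x^{-1}\coth(x/2)$. In particular, for large $n$, $\kappa_n$ has a simple pole at $h=2\pi i/n$.
\end{lem}

\begin{proof}
Replace $\lambda$ by $\lambda/t$, conjugate by $t^N$ and let $t\to\infty$. This keeps exactly the charge-$l$ part of each coefficient of $\lambda^l$, and it commutes with taking logarithms. It removes every $\sigma^-$, and every spin flip in $B$. Thus $M$ becomes
\[
M_+=(1-\bar p)\,e^{\Gamma+\lambda\sigma_1^+}+\bar p\,e^{\Gamma+J\nu_1+\lambda\sigma_1^+},
\]
where
\[
\Gamma=hN+J\sum_{i\ge1}\nu_i\nu_{i+1}+\lambda\sum_{i\ge2}\sigma_i^+,
\]
and $\bar p=p+O(J)$ is the mean of $\nu_0$ in the classical chain $B$.

The operator $\Gamma$ commutes with $\nu_1$. If $Y$ is $\sigma_1^+$ times an operator on the other sites, then $Y$ can therefore occur at most once in a non-zero product, and for any scalar $\theta$,
\begin{equation}
e^{\Gamma+\theta\nu_1+\lambda Y}=e^{\Gamma+\theta\nu_1}+\lambda\,[\eta(\ad_\Gamma+\theta)Y]\,e^\Gamma.\label{eq:block}
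\end{equation}
Choose $\theta$ with $e^\theta=1-\bar p+\bar pe^J$. Applying (\ref{eq:block}) to both terms of $M_+$, and then in reverse, gives the exact formula
\[
\ln M_+=\Gamma+\theta\nu_1+\lambda\,\phi(\ad_\Gamma)\sigma_1^+,\qquad\phi(x)=\frac{(1-\bar p)\eta(x)+\bar p\,\eta(x+J)}{\eta(x+\theta)}.
\]
Since $\theta=\bar pJ+\frac12\bar p(1-\bar p)J^2+O(J^3)$ and $(\eta''-\eta')/\eta=\chi$, we have
\[
\phi=1+\tfrac12p(1-p)J^2\chi+O(J^3).
\]

Now let $Q_j=P_j\nu_{j+1}$. Direct calculation gives
\[
[\Gamma,P_j]=(jh+(j-1)J)P_j+JQ_j,\qquad[\Gamma,Q_j]=(jh+jJ)Q_j-\lambda P_{j+1}.
\]
So $\ad_\Gamma$ is bidiagonal on the sequence $P_1,Q_1,P_2,Q_2,\ldots$. The coefficient of $P_n$ in $\phi(\ad_\Gamma)P_1$ is $(-\lambda J)^{n-1}$ times the divided difference of $\phi$ at the first $2n-1$ diagonal entries. The coefficient of $Q_n$ has one more factor of $J$. The constant term of $\phi$ contributes to neither, and the formula follows.

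The divided difference in $\kappa_n$ is $\chi(nh)/[(n-1)!\,h^{n-1}]^2$ plus terms which involve $\chi$ and $\chi'$ only at $h,\ldots,(n-1)h$. The function $\chi$ is holomorphic for $|x|<2\pi$ and has a simple pole at $2\pi i$. This proves the last statement.
\end{proof}

\begin{lem}\label{lem:pole}
Let $r>0$ with $r\notin\{2,3,\ldots\}$, and let $n$ be large. For large $L$, the coefficient of $\lambda^{2n}J^{2n+2}$ in $I_L$ is meromorphic in $D_n$ and has a pole at $h=2\pi i/n$.
\end{lem}

\begin{proof}
Write $\equiv$ for equality up to series whose coefficients are holomorphic in $D_n$. Apply (\ref{eq:Taylor}) with
\[
K=\sum_{l<n}\lambda^lK_l,\qquad\Delta=M-e^K=\lambda^n\Delta_n+O(\lambda^{n+1}).
\]
Both have coefficients holomorphic in $D_n$, and so do the first two terms of (\ref{eq:Taylor}). The third term begins at order $\lambda^{2n}$. The matrix $K_0$ is diagonal in the product basis, with entries $E_x=hN(x)+O(J)$. The coefficient $T_{2n}$ of $\lambda^{2n}$ in $T$ therefore satisfies
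\[
T_{2n}\equiv\frac12\sum_{x,y}(\Delta_n)_{xy}(\Delta_n)_{yx}\,\frac{F(E_y)-F(E_x)}{e^{E_y}-e^{E_x}}.
\]
Only pairs with $|N(y)-N(x)|\le n$ occur, and those with $|N(y)-N(x)|<n$ are holomorphic in $D_n$. For the others we use the symmetry of $M$ under transposition, together with
\[
(\Delta_n)_{yx}=(K_n)_{yx}\,\frac{e^{E_y}-e^{E_x}}{E_y-E_x}.
\]
This gives
\[
T_{2n}\equiv\sum_{N(y)=N(x)+n}(K_n)_{yx}^2\,\frac{(e^{E_y}-e^{E_x})(F(E_y)-F(E_x))}{(E_y-E_x)^2}.
\]
By Lemma \ref{lem:top}, the sum begins at order $J^{2n+2}$. At that order $x$ ranges over the configurations whose first $n$ spins are in the state $0$, and $y$ is obtained by flipping those spins. The sum over the other spins gives a factor $z(rh)^{L-n}$.

All lower coefficients of $T$ in $\lambda$ are holomorphic in $D_n$, as are all coefficients of $\Tr M$ and $S_r(\rho)$. By reflection symmetry, $S_r(\rho_B)=S_r(\rho_A)$. Using (\ref{eq:ST}), the required coefficient of $I_L$ is therefore
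\begin{equation}
\frac{2\gamma_r\,\kappa_n(h)^2}{z(rh)^n}\cdot\frac{(e^{nh}-1)(F(nh)-F(0))}{(nh)^2}\label{eq:singular}
\end{equation}
plus a function holomorphic in $D_n$. At $h=2\pi i/n$ the first factor has a double pole, and by (\ref{eq:index}) the second has only a simple zero.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\ge1$, $q\ge2$ and $r>0$. Let $\mathcal F$ be a real linear space of interactions which contains the Hermitian interactions of the form (\ref{eq:Ising}); in particular, $\mathcal F$ may be the space of all interactions.
\begin{enumerate}
\item If $r\in\{2,3,\ldots\}$, then (\ref{eq:series}) has a positive radius of convergence for every $\Phi\in\mathcal F$.
\item Otherwise, and in particular for the von Neumann entropy, (\ref{eq:series}) has zero radius of convergence for all $\Phi$ outside a meagre subset of $\mathcal F$ of Lebesgue measure zero.
\end{enumerate}
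\end{thm}

\begin{proof}
The first part is standard. For integer $r$, $\Tr(\Tr_Be^G)^r$ is the trace of a product of $r$ exponentials, on a system with $r$ copies of each spin of $B$. Deleting the bonds of $V$ makes $I_L$ vanish. Lemma \ref{lem:cluster} in Appendix 1 then shows that $I_L$ is holomorphic and bounded for $|\beta|\,\|\Phi\|\le c$, uniformly in $L$.

For the second part, by Lemma \ref{lem:generic} it is enough to show that $\|c_k\|^{1/k}$ is unbounded, where $c_k$ is restricted to $\mathcal F$. If it were bounded, the Taylor series in $(h,J,\lambda)$ for the interactions (\ref{eq:Ising}) would converge in some polydisc. The coefficients of $\lambda^{2n}J^{2n+2}$ would then all be holomorphic in one disc about $h=0$. This contradicts Lemma \ref{lem:pole} for large $n$.
\end{proof}

The divergence cannot be removed by conditioning on a buffer of any width.

\begin{cor}\label{cor:CMI}
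Let $d=1$ and $r=1$, and let $\Phi$ be any interaction for which (\ref{eq:series}) has zero radius of convergence. For $\ell\ge1$, let $Y=\{1,\ldots,\ell\}$ and $A'=A\setminus Y$. The Taylor coefficients of the conditional mutual information
\[
I(B:A'|Y)=S(\rho_{BY})+S(\rho_{A})-S(\rho_Y)-S(\rho)
\]
have limits as $L\to\infty$, and the limiting series has zero radius of convergence. Consequently there is no $\beta>0$ at which its cluster expansion, in monomials of the couplings, has an absolute sum bounded uniformly in $L$.
\end{cor}

\begin{proof}
We have
\[
I(B:A'|Y)=I_L+[S(\rho_{BY})-S(\rho_B)]-S(\rho_Y).
\]
As in Lemma \ref{lem:linked}, the coefficients of each entropy are sums over connected sets of terms which meet the region concerned. At a fixed order and for large $L$, moving the cut by one site therefore adds one copy of each bulk contribution. The series for the bracket is thus $\ell$ times that for the thermodynamic entropy per site, which converges near $\beta=0$ by Lemma \ref{lem:cluster}.

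By the same lemma, the entries of $\rho_Y$ are holomorphic and bounded on a disc, uniformly in $L$. Since $\rho_Y$ is maximally mixed at $\beta=0$, the same is true of $S(\rho_Y)$ on a smaller disc. So the limiting series differs from (\ref{eq:series}) by a convergent one. A uniformly bounded absolute sum would make it convergent, by Fatou's lemma.
\end{proof}

\section{Discussion and Conclusions}

The expansion of a subsystem's entropy about the maximally mixed state behaves in thermal equilibrium much as it does for Lubkin's random states: it diverges, and its truncations are accurate. The obstruction is visible in (\ref{eq:singular}). The partial trace couples configurations which differ in $n$ spins, and at an imaginary $\beta$ of order $1/n$ their weights lie on different sheets of the logarithm. Integer powers of $\rho_A$ cannot distinguish the sheets. Thus the continuation from integer $r$ to $r=1$, although valid in every coefficient, generically destroys convergence.

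The appendices show what survives. In every dimension the von Neumann series determines the mutual information per unit area to within $e^{-c/\beta}$ at high temperature, and in one dimension it determines it exactly. For $q\ge8$, Theorem \ref{thm:rate} shows that the factor $k^k$ in the truncation error cannot generically be replaced by $k^{\sigma k}$ with $\sigma<1$.

Some questions remain. Our argument does not identify any individual Hamiltonian for which the series diverges, and there are exceptions, such as classical chains. It also does not cover the XXZ and Heisenberg models of \cite{Singh,Kallin}, as those families do not contain (\ref{eq:Ising}). We have not determined the order of growth when $q<8$, nor whether Borel summability can hold when $d\ge2$.

\section*{Appendix 1: A cluster expansion bound}

The following is a standard consequence of the theorem of Koteck\'y and Preiss \cite{KP}. We write $\langle O\rangle=\Tr(Oe^G)/\Tr e^G$, also for complex $\beta$.

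\begin{lem}\label{lem:cluster}
Let $T_\alpha$ be finitely many operators, acting on non-empty sets of sites $X_\alpha$. Let $\mathcal Z$ be the normalised trace of a product of exponentials of sums of the $T_\alpha$, in which each $T_\alpha$ appears once. On the region where
\[
\sum_{\alpha:\,x\in X_\alpha}\|T_\alpha\|e^{2|X_\alpha|}\le\tfrac12\quad\text{for every site }x,
\]
$\ln\mathcal Z$ is holomorphic. Deleting any collection of the $T_\alpha$ whose sets all meet a set $Y$ changes it by at most $|Y|$.

In particular, if $|\beta|\,\|\Phi\|\le c$ and $O$ acts on a set $X$, then $\langle O\rangle$ is holomorphic in $\beta$ and $|\langle O\rangle|\le4e^{2|X|}\|O\|$.
\end{lem}

\begin{proof}
Expand the exponentials, and let $w(\gamma)$ be the sum of the terms in which exactly the indices in $\gamma$ occur. This factorises over the connected components of $\gamma$, and
\[
|w(\gamma)|\le\prod_{\alpha\in\gamma}(e^{\|T_\alpha\|}-1)\le\prod_{\alpha\in\gamma}2\|T_\alpha\|.
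\]
Let $U_m$ be the maximum over $x$ of the sum of $\prod_{\alpha\in\gamma}2\|T_\alpha\|e^{|X_\alpha|}$ over connected $\gamma$ which meet $x$ and have at most $m$ elements. Removing one element which contains $x$ gives, by induction,
\[
U_m\le\max_x\sum_{\alpha:\,x\in X_\alpha}2\|T_\alpha\|e^{|X_\alpha|}(1+U_{m-1})^{|X_\alpha|}\le1.
\]
This is the Koteck\'y--Preiss condition, with the size of $\gamma$ taken to be the number of sites it covers. Their theorem expresses $\ln\mathcal Z$ as a convergent sum over clusters, in which those meeting any given site have absolute sum at most one. Deleting operators removes only clusters which meet $Y$.

For the last statement, insert a factor $e^{tO}$ with $|t|\,\|O\|e^{2|X|}\le\frac14$, take $Y$ to be one site of $X$, and apply Cauchy's estimate at $t=0$.
\end{proof}

\section*{Appendix 2: Confirmation of the truncated series}

From now on $r=1$ and $\|\Phi\|\le1$. The next result is the counterpart of the bounds on truncated Floquet--Magnus expansions in \cite{KMS,ADHH}.

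\begin{thm}\label{thm:trunc}
For every $d\ge1$ and $q\ge2$, and for $k\ge1$, $L>k+2$ and $0<\beta\le c/k$,
\[
\Big|I_L(\beta)-\sum_{j<k}c_j\beta^j\Big|\le(Ck\beta)^k.
\]
In particular, for small $\beta$, a choice of $k$ proportional to $1/\beta$ gives an error at most $e^{-c/\beta}$.
\end{thm}

\begin{proof}
Let $W'$ be the analogue of $W$ with $A$ and $B$ exchanged. From the definitions,
\begin{equation}
L^{d-1}I_L=\ln\frac{\Tr e^G}{\Tr e^{G_A}\Tr e^{G_B}}-\beta\langle V\rangle-\langle W\rangle-\langle W'\rangle.\label{eq:I-W}
\end{equation}
Let $W^{(k)}$ be the Taylor polynomial of $W$ of degree $k$, and put $K=G_A+W^{(k)}$. Define $I_L^{(k)}$ by replacing $W$ and $W'$ in (\ref{eq:I-W}) by their Taylor polynomials.

By Lemma \ref{lem:linked}, $W^{(k)}$ is a sum of local operators, each associated with a connected set of terms which meets the cut. Their weighted sum at any site, as in Lemma \ref{lem:cluster}, is at most $\sum_{j=1}^k(Cj|\beta|)^j$. This is small on the disc $|\beta|\le c/k$. So $I_L^{(k)}$ is holomorphic and bounded by $C$ on this disc, and it has the same Taylor coefficients as $I_L$ up to order $k$. It therefore satisfies the required estimate, after halving $c$.

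It remains to bound $\langle W-W^{(k)}\rangle$ for real $\beta$. The relative entropy of $\rho_A$ with respect to $\tau=e^K/\Tr e^K$ lies between $0$ and $\ln\Tr(\rho_A^2\tau^{-1})$. Equivalently,
\[
\ln\frac{\Tr M}{\Tr e^K}\le\langle W-W^{(k)}\rangle\le\ln\frac{\Tr(M^2e^{-K})}{\Tr M}.
\]
Using two copies of $B$, both outer expressions are combinations of logarithms to which Lemma \ref{lem:cluster} applies. Both vanish when $V$ and $W^{(k)}$ are deleted, so they are holomorphic and bounded by $CL^{d-1}$ for $|\beta|\le c/k$. Both are also $O(\beta^{k+1})$, since $e^K=M+O(\beta^{k+1})$. By the Schwarz lemma they are at most $CL^{d-1}(k|\beta|/c)^{k+1}$ in modulus. The same holds for $W'$, which completes the proof.
\end{proof}

\section*{Appendix 3: Borel summation in one dimension}

\begin{thm}\label{thm:Borel}
Let $d=1$, $r=1$ and $\|\Phi\|\le1$. The series $\mathcal B(t)=\sum_kc_kt^k/k!$ converges near $t=0$ and continues analytically along the positive real axis. There is a constant $R=R(q)$ such that, for $0<\beta<1/R$,
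\[
\lim_{L\to\infty}I_L(\beta)=\frac1\beta\int_0^\infty e^{-t/\beta}\mathcal B(t)\,dt.
\]
\end{thm}

\begin{proof}
The Nevanlinna--Sokal theorem \cite{Sokal} states that a function has such a representation if it is holomorphic in the disc $\Omega=\{\beta:\mathrm{Re}(1/\beta)>R\}$ and differs there from the first $k$ terms of its expansion by at most $C^kk!\,|\beta|^k$, for all $k\geq1$. We will prove this for $I_L$, uniformly in $L$.

\emph{A weighted norm.} Let $\xi=4e^2$. For an operator $O$ on $A$, let $\|O\|_*$ be the infimum of $\sum_{j\ge0}\xi^j\|O_j\|$ over decompositions $O=\sum_jO_j$ in which $O_j$ acts on the first $j$ sites. This norm is submultiplicative, and Lemma \ref{lem:cluster} gives $|\langle O\rangle|\le\|O\|_*$ for $|\beta|\le c$.

Suppose that $O$ acts on the first $j$ sites. By the Lieb--Robinson bound \cite{LR}, its evolutions for a real time $t$ within the first $j+m$ and the first $j+m-1$ sites differ by at most $e^{C|t|}(C|t|)^m\|O\|/m!$. Summing over $m$ shows that, for every operator $O$ on $A$,
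\begin{equation}
\|e^{it\ad H_A}O\|_*\le e^{C|t|}\|O\|_*\qquad(t\in\mathbb R).\label{eq:LR}
\end{equation}
Also, if $O$ acts on the first $j\geq1$ sites, then $(\ad H_A)^mO$ acts on the first $j+m$ sites and has norm at most $4^m(j+1)\cdots(j+m)\|O\|$. Hence
\begin{equation}
\|e^{s\ad H_A}O\|_*\le C^j\|O\|\qquad(s\in\mathbb C,\ |s|\le c).\label{eq:imag}
\end{equation}

\emph{Comparison of $M$ with $e^K$.} Let $K=G_A+W^{(k)}$ as in Appendix 2, and let $|\beta|\le c/k$. The coefficient of $\beta^j$ in $W$ acts on the first $j$ sites and has norm at most $(Cj)^j$. So (\ref{eq:imag}) gives a constant $b$ with $\|e^{s\ad H_A}W^{(k)}\|_*\le b|\beta|$ for $|s|\le|\beta|$. The Dyson series then gives $\|e^Ke^{-G_A}-1\|_*\le\frac12$, if $c$ is small enough.

Similarly, as in Araki's work \cite{Araki}, the Dyson series shows that $e^Ge^{-G_A-G_B}$ is bounded for $|\beta|\le c$. Its coefficient of $\beta^j$ thus has norm at most $C^j$, and it acts on $j$ sites on each side of the cut. The operator $Me^{-G_A}$ is the partial expectation of $e^Ge^{-G_A-G_B}$ with respect to $e^{G_B}$. Expanding in matrix units on those $j$ sites of $B$ and using Lemma \ref{lem:cluster}, we obtain $\|Me^{-G_A}-1\|_*\le\frac12$, again for small enough $c$. Both estimates also hold with $e^{-G_A}$ on the left.

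For $0\le s\le1$, put
\[
M_s=(1-s)e^K+sM,\qquad Y_s=\tfrac12\big[(M-e^K)M_s^{-1}+M_s^{-1}(M-e^K)\big].
\]
Since $M-e^K=O(\beta^{k+1})$, the preceding estimates and the Schwarz lemma give
\begin{equation}
\|Y_s\|_*\le2(k|\beta|/c)^{k+1}.\label{eq:Y}
\end{equation}

\emph{Continuation of the logarithm.} For $\beta>0$, the matrix $M_s$ is positive definite. In its eigenbasis one checks that the derivative of $\ln M_s$ with respect to $s$ is $(\omega/\sinh\omega)Y_s$, where $\omega=\ad\ln M_s$. We write this as a Fourier integral, as in quantum belief propagation \cite{Hastings}. The operator $W_s=\ln M_s-G_A$ then satisfies $W_0=W^{(k)}$, $W_1=W$ and
\begin{equation}
\frac{dW_s}{ds}=\frac{\pi}{4\beta}\int_{-\infty}^{\infty}\sech^2\Big(\frac{\pi t}{2\beta}\Big)\,e^{it\ad(H_A-W_s/\beta)}\,Y_s\,dt.\label{eq:flow}
\end{equation}
We use (\ref{eq:flow}) to define $W_s$ for complex $\beta\in\Omega$.

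While $\|W_s\|_*<(b+1)|\beta|$, the generator in (\ref{eq:flow}) differs from $\ad H_A$ by an operator of norm at most $2(b+1)$. By (\ref{eq:LR}), its exponential has norm at most $e^{v|t|}$ for a constant $v$. Choose $R\ge\max(1,v)$. For $\beta\in\Omega$ we have $\cos\arg\beta\ge|\beta|$. The identity $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$ then gives
\[
|\cosh(\pi t/2\beta)|\ge c|\beta|\,e^{\pi R|t|/2}.
\]
The integral in (\ref{eq:flow}) therefore converges, is holomorphic in $\beta$ and $W_s$, and by (\ref{eq:Y}) has norm at most $C|\beta|^{-3}(k|\beta|/c)^{k+1}$.

There is a constant $c'$ such that this bound is less than $|\beta|$ whenever $k\ge4$ and $|\beta|<c'/k$. The solution then stays in the region $\|W_s\|_*<(b+1)|\beta|$ up to $s=1$. It gives a holomorphic continuation of $W$ to the convex set $\Omega\cap\{|\beta|<c'/k\}$, on which
\begin{equation}
\|W-W^{(k)}\|_*\le C|\beta|^{-3}(k|\beta|/c)^{k+1}.\label{eq:remainder}
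\end{equation}
The continuations for different $k$ agree for real $\beta$, and hence wherever both are defined. After increasing $R$, the one with $k=4$ covers all of $\Omega$.

\emph{Conclusion.} The same argument applies to $W'$, so (\ref{eq:I-W}) continues $I_L$ to a holomorphic function on $\Omega$, bounded uniformly in $L$. Apply (\ref{eq:remainder}) with $k+3$ in place of $k$, together with the bound on $I_L^{(k+3)}$ from Appendix 2. This shows that $I_L$ differs from its Taylor polynomial of degree $k-1$ by at most $(Ck|\beta|)^k$ for $\beta\in\Omega$ with $|\beta|\le c/k$. For larger $|\beta|$ in $\Omega$, the same bound follows from the boundedness of $I_L$ and the coefficient bound in Lemma \ref{lem:linked}.

By Montel's theorem the functions $I_L$ form a normal family on $\Omega$. Every limit point as $L\to\infty$ satisfies the Nevanlinna--Sokal hypotheses with the coefficients $c_k$, and so equals the Borel sum of (\ref{eq:series}). Hence $I_L$ converges to that sum.
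\end{proof}

\end{document}
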